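# A Sharp Lévy–Gromov Inequality for Graphs with Two-Step Entropic Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal vertex-isoperimetric inequality for the class of finite weighted graphs on which relative entropy is uniformly convex over transports of length two. Sampling without replacement belongs to this class, with the sample-size coefficient of Hush and Scovel.

&nbsp;

Bounds on generalization error often rest on the hypergeometric variable $K(n_1,n,m)$, the number of marked items in a random $n_1$-subset of $n$ items of which $m$ are marked (Vapnik, 1998; Cannon, Ettinger, Hush, & Scovel, 2002). The quantity that must finally be controlled, however, is a supremum over hypotheses, which is a much more general function of the sample. Hush and Scovel (2003), following Vapnik, derive the concentration of $K$ from one local fact: the ratios $q(k)=p(k+1)/p(k)$ of its probabilities decay at a fixed exponential rate. This is a lower curvature bound on a weighted path. On a manifold, such a bound implies the optimal isoperimetric inequality for all sets, and hence concentration for all Lipschitz functions (Gromov, 1980; Bakry & Ledoux, 1996). Here we extend the ratio condition to finite weighted graphs and prove the optimal isoperimetric inequality under it. We also show that it decomposes the graph into paths which obey the original ratio condition.

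Let $V$ be a finite connected graph with at least two vertices and distance $d$, and let $\mu$ be a strictly positive probability measure on $V$. Write $A_t=\{x:d(x,A)\le t\}$. A function is *Lipschitz* if it changes by at most 1 along each edge. For a probability measure $\nu$ and $1<N<\infty$ put

$$v(\nu)=\exp\Big(-\sum_x\nu(x)\ln\frac{\nu(x)}{\mu(x)}\Big),\qquad M_N(a,b)=\Big(\frac{a^{1/N}+b^{1/N}}2\Big)^N,\qquad M_\infty(a,b)=\sqrt{ab}.$$

The mean $M_N$ is nonincreasing in $N$. Say that $\nu_0$ and $\nu_2$ are *two apart* if their supports are at distance at least 2 and there is a random path $(Y,X,Z)$ of two edges with $Y\sim\nu_0$ and $Z\sim\nu_2$. The law of $X$ in any such path is a *midpoint*. We say that $(V,\mu)$ satisfies $C(\kappa,N)$ if every pair that is two apart has a midpoint $\nu_1$ with

$$M_N\big(v(\nu_0),v(\nu_2)\big)\le e^{-\kappa/2}\,v(\nu_1).\tag{1}$$

For $N=\infty$ this is the midpoint inequality of Sturm (2006) and Lott and Villani (2009), required only of these special pairs. For finite $N$ it is, after reparametrizing $\kappa$, that of Erbar, Kuwada and Sturm (2015). On a path, $C(\kappa,\infty)$ turns out to say exactly that $q(k)\le e^{-\kappa}q(k-1)$.

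For $\kappa>0$ the comparison space is defined as follows. If $N<\infty$, choose $\theta\in(0,\pi/2)$ with $\cos^N\theta=e^{-\kappa/2}$, and let $w(r)=\cos^N(\theta r)$ for $|\theta r|<\pi/2$ and $w(r)=0$ otherwise. Up to scale, this is the density of latitude on the sphere $S^{N+1}$. If $N=\infty$, let $w(r)=e^{-\kappa r^2/2}$. Set

$$W(r)=\sum_{j\in\mathbb Z}w(r+j),\qquad F(r)=\frac1{W(r)}\sum_{j\le0}w(r+j).\tag{2}$$

We will see that $F$ takes each value in $(0,1)$ exactly once. Let $\Phi$ be the standard normal distribution function.

**Theorem 0.1.** *Suppose that $(V,\mu)$ satisfies $C(\kappa,N)$, where $\kappa\in\mathbb R$ and $1<N\le\infty$.*

*(i) If $\kappa>0$, then for every $A$ with $0<\mu(A)<1$ and every integer $t\ge1$,*

$$\mu(A_t)\ge F\big(F^{-1}(\mu(A))+t\big)\tag{3}$$

*and*

$$\mu(A_t)\ge\Phi\big(\Phi^{-1}(\mu(A))+t\sqrt\kappa\big).\tag{4}$$

*Over the class $C(\kappa,N)$, the bound (3) is optimal for every value of $\mu(A)$ and every $t$. It is attained when $N<\infty$ and approached when $N=\infty$.*

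*(ii) Let $u:V\to\mathbb Z$ be Lipschitz, and call a path ascending if $u$ increases by 1 at each step. Then $\mu$ is a mixture of distributions $p$, each having as its support a maximal ascending path $x_0,\dots,x_l$ and satisfying*

$$M_N\big(p(x_{i-1}),p(x_{i+1})\big)\le e^{-\kappa/2}p(x_i),\qquad 0<i<l.\tag{5}$$

*(iii) Let $\sigma^2$ be the largest variance of a Lipschitz function, and let $h$ be the minimum of $\ln(\mu(A_1)/\mu(A))$ over $0<\mu(A)\le\frac12$. If $\kappa\ge0$, then*

$$h\ge\min\Big(\ln2,\frac1{7\sigma}\Big)\qquad\text{and}\qquad\sigma\le1+\frac{\sqrt2}h.$$

The second theorem verifies the hypothesis for sampling and gives a general test on balls of radius two. The quantity in the test is due to Rapaport and Samson (2023).

**Theorem 0.2.** *(i) Let $n=n_1+n_2$ with $n_1,n_2\ge1$. Let $V$ consist of the $n_1$-subsets of $n$ items, two subsets being adjacent if they differ by one exchange. Put*

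$$\alpha=\frac1{n_1+1}+\frac1{n_2+1}.$$

*Then the uniform measure satisfies $C(4\alpha,n+2)$, and every measure $\mu(x)\propto\prod_{i\in x}\lambda_i$ with all $\lambda_i>0$ satisfies $C(4\alpha,\infty)$.*

*(ii) On any $(V,\mu)$, let $L(x,y)\ge0$ be positive exactly on edges, with $\mu(x)L(x,y)$ symmetric. For $d(y,z)=2$ put $L^2(y,z)=\sum_xL(y,x)L(x,z)$ and $\ell(x|y,z)=L(y,x)L(x,z)/L^2(y,z)$. Suppose that for every vertex $y$ and every probability vector $\beta$ on its neighbours,*

$$\sum_{z:\,d(y,z)=2}L^2(y,z)\prod_x\Big(\frac{\beta(x)}{L(y,x)}\Big)^{2\ell(x|y,z)}\le e^{-\kappa/2},\tag{6}$$

*where the product is over the common neighbours of $y$ and $z$. Then $C(\kappa,\infty)$ holds.*

We first relate these statements to earlier work, beginning with sampling. By (4), a statistic $f$ that changes by at most 1 under an exchange satisfies

$$\mathcal P(f>\operatorname{Med}f+t)\le1-\Phi(2t\sqrt\alpha)\le\tfrac12e^{-2\alpha t^2},\qquad t=0,1,2,\dots$$

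Taking $f=K$ and using the symmetry of its law in $n_1$ and $m$ gives both rate coefficients of Hush and Scovel, with the median in place of the mean. We may also take $f$ to be $n_1n_2/n$ times the largest difference between test and training error over any hypothesis class.

Tail bounds with essentially this exponent are known from martingale arguments (Serfling, 1974, for sums; El-Yaniv & Pechyony, 2009, in general). Inequality (4) also controls a single step, from a set of any size. For that problem Christofides, Ellis and Keevash (2013) proved that a set of uniform measure $a$ has

$$\mu(A_1\setminus A)\ge\tfrac15\,a(1-a)\sqrt{n/(n_1n_2)}.$$

For fixed $a$ and $\min(n_1,n_2)\to\infty$, inequality (4) replaces $\frac15a(1-a)$ by $(2+o(1))\Phi'(\Phi^{-1}(a))$. The coefficient $2\sqrt\alpha$ cannot be increased by a fixed factor, since $K(n_1,n,\lfloor n/2\rfloor)$ is asymptotically normal with variance $(1+o(1))/(4\alpha)$.

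The theorems also apply to measures with no symmetry. Take $\mu(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i)$ on the cube $\{-1,1\}^n$, with $J$ symmetric and zero on the diagonal. Suppose that the operator norms of the matrices $(\sinh2J_{ij})$ and $(\cosh2J_{ij}-1)$ sum to at most $1-\varepsilon$, where $\varepsilon>0$. With $L(y,x)=\sqrt{\mu(x)/\mu(y)}$ on edges, the left side of (6) is

$$\sum_{i\ne j}\beta_i\beta_j\big(\cosh2J_{ij}+y_iy_j\sinh2J_{ij}\big)\le1-\varepsilon\sum_i\beta_i^2\le e^{-\varepsilon/n}.$$

Thus (3) and (4) hold with $\kappa=2\varepsilon/n$ and $N=\infty$, for every external field $b$. Rapaport and Samson make curvature computations of this kind for Ising models.

Convexity of entropy on graphs has been used to prove Brunn–Minkowski, transport and concentration inequalities (Ollivier & Villani, 2012; Samson, 2022; Rapaport & Samson, 2023). Other notions of discrete curvature give edge-isoperimetric inequalities up to constants (Klartag, Kozma, Ralli, & Tetali, 2016; Erbar & Fathi, 2018); see also Chen, Chen and Zhang (2026) for recent work on curvature and discrete isoperimetry. We know of no published result that identifies the optimal profile under a curvature bound on graphs. Our theorem concerns condition (1) only, and a particular graph may have a better profile than its class, as the cube does (Harper, 1966).

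For metric measure spaces, Cavalletti and Mondino (2017) obtained the optimal profile by extending the needle decomposition of Klartag (2017). They assume that geodesics essentially do not branch, whereas in the examples above geodesics branch throughout. Part (ii) of Theorem 0.1 is a discrete counterpart of their decomposition. Our paths are not balanced with respect to a prescribed set, so part (i) needs a different argument. Part (iii) is a graph version of a theorem of Milman (2009). A $\mu$-reversible chain that moves along edges and has spectral gap $\lambda$ gives $\sigma^2\le1/(2\lambda)$. Under $C(0,\infty)$ we therefore get $h\ge\sqrt\lambda/5$, whatever the degrees.

The proof of part (i) adapts the second variation argument of Bavard and Pansu (1986). The flows below are lexicographically optimal in the sense of Fujishige (1980). The choice of a set of least growth in part (iii) is as in Petridis (2012).

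*Proof of Theorem 0.1.* We begin with (ii). If $(x,z)$ is an edge with $u(z)=u(x)+1$, call $z$ an upper neighbour of $x$ and $x$ a lower neighbour of $z$. Let each $z$ that has lower neighbours divide its mass $\mu(z)$ among them, giving $\varphi(x,z)\ge0$ to $x$. For each $x$ that has an upper neighbour put

$$\rho_+(x)=\frac1{\mu(x)}\sum_z\varphi(x,z).$$

Choose $\varphi$ to minimize $\sum_x\mu(x)\rho_+(x)^2$. Then $z$ gives mass only to those lower neighbours at which $\rho_+$ is least, since otherwise a small transfer would reduce the sum. This least value is therefore positive. Call its reciprocal $\rho_-(z)$. On every ascending edge,

$$\rho_+(x)\rho_-(z)\ge1,\quad\text{with equality if }\varphi(x,z)>0.\tag{7}$$

Define transition probabilities $P_+(x,z)=\varphi(x,z)/(\mu(x)\rho_+(x))$ and $P_-(z,x)=\varphi(x,z)/\mu(z)$. By (7),

$$\mu(x)\rho_+(x)P_+(x,z)=\mu(z)P_-(z,x),\qquad\mu(z)\rho_-(z)P_-(z,x)=\mu(x)P_+(x,z).\tag{8}$$

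From here on we use only (7) and (8), which are symmetric under the exchange of up and down.

We claim that every vertex $x^*$ with both an upper and a lower neighbour satisfies

$$M_N\big(\rho_-(x^*),\rho_+(x^*)\big)\le e^{-\kappa/2}.\tag{9}$$

Write $c_\pm=\rho_\pm(x^*)$. Let $C$ be the set of vertices on the level of $x^*$ at which $\rho_-$ and $\rho_+$ are defined and are at least $c_-$ and $c_+$ respectively. Draw $X$ from $\mu(\cdot|C)$, then $Y$ from $P_-(X,\cdot)$ and $Z$ from $P_+(X,\cdot)$. The laws $\nu_0$ of $Y$ and $\nu_2$ of $Z$ are two apart. By (8),

$$\nu_2(z)=\frac{\mu(z)}{\mu(C)}\sum_{x\in C}\frac{P_-(z,x)}{\rho_+(x)}\le\frac{\mu(z)}{c_+\mu(C)}.$$

Hence $v(\nu_2)\ge c_+\mu(C)$, and likewise $v(\nu_0)\ge c_-\mu(C)$.

If $\nu_2(z)>0$, the equality case of (7) gives $\rho_-(z)\le1/c_+$. By (7) again, every lower neighbour of $z$ has $\rho_+\ge c_+$. Similarly, every upper neighbour of a point in the support of $\nu_0$ has $\rho_-\ge c_-$. So every midpoint $\nu_1$ is supported in $C$, and Jensen's inequality gives $v(\nu_1)\le\mu(C)$. Substituting these three bounds in (1) proves (9).

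Give each maximal ascending path $x_0,\dots,x_l$, where $l=0$ is allowed, the weights

$$p(x_i)=\mu(x_i)\prod_{0\le j<i}P_-(x_{j+1},x_j)\prod_{i\le j<l}P_+(x_j,x_{j+1}).$$

Since $P_\pm$ are transition probabilities, the weights at a vertex $x$ sum to $\mu(x)$ over all paths through $x$. On a given path the weights are either all zero or all positive. In the second case (8) gives

$$\frac{p(x_{i+1})}{p(x_i)}=\rho_+(x_i)=\frac1{\rho_-(x_{i+1})}.\tag{10}$$

Thus (5) follows from (9). Normalizing the weights on each path proves (ii).

The other two parts use the following observation.

$(*)$ *Let $c>0$. If the upper neighbours of every subset $T$ of a given level have total measure at least $c\mu(T)$, then $\rho_+\ge c$ on that level. The same holds for lower neighbours and $\rho_-$.*

Indeed, singletons show that $\rho_+$ is defined on the whole level. Let $T$ be the set on which it takes its least value $c'$. If $z$ is an upper neighbour of a point of $T$, then (7) shows that $P_-(z,\cdot)$ is supported in $T$. Summing (8), these $z$ have total measure $c'\mu(T)$. Hence $c'\ge c$.

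We turn to (i). Fix $N$, and let $F$ denote either the function (2) or the function $\Phi(\sqrt\kappa(r+\frac12))$. Put

$$p_j=F(r+j)-F(r+j-1),\qquad\psi_\kappa(a)=F\big(F^{-1}(a)+1\big).$$

We check that both choices have four properties.

(a) $F(-r-1)=1-F(r)$.

(b) If $F(r)>0$ and $F(r+1)<1$, then $p_0,p_1,p_2>0$ and $M_N(p_0,p_2)\ge e^{-\kappa/2}p_1$.

(c) For fixed $a\in(0,1)$, $\psi_\kappa(a)$ is continuous in $\kappa>0$ and tends to $a$ as $\kappa\to0$.

(d) $\psi_\kappa$ is concave on $(0,1)$.

For the normal choice, (a) and (c) are immediate, and (d) holds because $F'(r+1)/F'(r)$ decreases. Also $\sqrt{F'(s-1)F'(s+1)}=e^{-\kappa/2}F'(s)$. Integrating over $[r,r+1]$ and applying the Cauchy–Schwarz inequality gives (b).

Now let $F$ be given by (2). The function $W$ is positive, even and 1-periodic, which gives (a) and $p_j=w(r+j)/W(r)$. The set $\{0<F<1\}$ is $\mathbb R$ if $N=\infty$ and is $(-\frac\pi{2\theta},\frac\pi{2\theta}-1)$ otherwise. So the hypothesis of (b) makes $w(r),w(r+1),w(r+2)$ positive. Then (b) holds with equality, by the addition formula for the cosine or, if $N=\infty$, by direct computation.

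Since $N>1$, the function $w$ is continuously differentiable, and $F'=G/W^2$ with

$$G(r)=\sum_{i\le0<j}g(r+i,r+j),\qquad g(s,s')=w'(s)w(s')-w(s)w'(s').$$

For $s<s'$ we have the factorization

$$g(s,s')=\omega(s)\,\omega(s')\,\eta(s'-s).$$

If $N<\infty$, then $\omega=w^{1-1/N}$, and $\eta(s)=N\theta\sin(\theta s)$ on $(0,\pi/\theta)$ and zero elsewhere. If $N=\infty$, then $\omega=w$ and $\eta(s)=\kappa\max(s,0)$. In both cases $\omega$ and $\eta$ are nonnegative and log-concave.

The term $(i,j)=(0,1)$ shows that $F'>0$ wherever $0<F<1$. Since $F$ is jointly continuous in $(\kappa,r)$ and has limits 0 and 1, the value $F^{-1}(a)$ is well defined and continuous in $\kappa$. Moreover $0\le\psi_\kappa(a)-a\le1/\min W$, which tends to 0 with $\kappa$. This proves (c).

For (d), periodicity of $W$ gives $\psi_\kappa'(F(r))=G(r+1)/G(r)$. So it suffices to show that

$$G(r+s+1)\,G(r)\le G(r+1)\,G(r+s),\qquad s\ge0.\tag{11}$$

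The four functions theorem (Ahlswede & Daykin, 1978) states that if nonnegative functions on a finite distributive lattice satisfy $f_1(\xi)f_2(\zeta)\le f_3(\xi\vee\zeta)f_4(\xi\wedge\zeta)$ for all $\xi,\zeta$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. It extends to $\mathbb Z^2$ by exhaustion with boxes. Take

$$\begin{aligned}f_1(i,j)&=g(r+s+i,r+s+j)\mathbf 1_{i\le1<j},&f_2(i,j)&=g(r+i,r+j)\mathbf 1_{i\le0<j},\\f_3(i,j)&=g(r+i,r+j)\mathbf 1_{i\le1<j},&f_4(i,j)&=g(r+s+i,r+s+j)\mathbf 1_{i\le0<j}.\end{aligned}$$

The indicators satisfy the hypothesis of the theorem. The product of two values of a log-concave function does not decrease when the arguments move closer with their sum fixed. Therefore

$$\omega(r+s+i)\,\omega(r+i')\le\omega\big(r+(i\vee i')\big)\,\omega\big(r+s+(i\wedge i')\big),$$

the same holds with $j,j'$ in place of $i,i'$, and

$$\eta(j-i)\,\eta(j'-i')\le\eta\big((j\vee j')-(i\vee i')\big)\,\eta\big((j\wedge j')-(i\wedge i')\big).$$

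Multiplying these verifies the hypothesis, and (11) follows.

We now show that $\mu(A_1)\ge\psi_\kappa(\mu(A))$ whenever $0<\mu(A)<1$. Iteration then gives (3) and (4). Suppose that this fails, and consider

$$\min\big\{\mu(A_1)-\psi_{\kappa'}(\mu(A)):A\ne\emptyset,\ A_1\ne V\big\}$$

as a function of $\kappa'$. By (c) it is continuous. It is positive for small $\kappa'$, because $V$ is finite and connected, and it is negative at $\kappa$. So it vanishes at some $\kappa'<\kappa$.

Use this parameter in $F$, and write $\psi=\psi_{\kappa'}$. Then $\mu(S_1)\ge\psi(\mu(S))$ for all nonempty proper subsets $S$, with equality at some $A$ for which $B=V\setminus A_1$ is nonempty. Put $C=A_1\setminus A$, $a=\mu(A)=F(r)$ and $b=\mu(B)$. Then $\mu(C)=p_1$ and $b=1-F(r+1)>0$. Using (a),

$$\psi(a)=1-b,\quad\psi(a+p_1)=1-b+p_2,\quad\psi(b)=1-a,\quad\psi(b+p_1)=1-a+p_0.$$

Let $T\subset C$. The set $(A\cup T)_1$ lies in $A\cup C\cup(T_1\cap B)$, so concavity gives

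$$\mu(T_1\cap B)\ge\psi(a+\mu(T))-\psi(a)\ge\frac{p_2}{p_1}\,\mu(T).$$

The same argument for $B\cup T$ gives $\mu(T_1\cap A)\ge(p_0/p_1)\mu(T)$. Let $u$ equal $-1,0,1$ on $A,C,B$ respectively. By $(*)$, we have $\rho_+\ge p_2/p_1$ and $\rho_-\ge p_0/p_1$ on $C$. Now (b) and (9) yield

$$e^{-\kappa'/2}\le M_N(p_0/p_1,\,p_2/p_1)\le e^{-\kappa/2},$$

which contradicts $\kappa'<\kappa$.

For optimality, we first show that on a weighted path $C(\kappa,N)$ is equivalent to (5) with $p=\mu$. Point masses show that (5) is necessary. Conversely, let $(Y,X,Z)$ join two measures that are two apart. Then $\{Y,Z\}=\{X-1,X+1\}$ and the supports of $Y$ and $Z$ are disjoint, so both are functions of $X$. Their Shannon entropies are thus at most that of $X$. Hence

$$\frac{v(\nu_0)}{v(\nu_1)}\le\exp E\ln\frac{\mu(Y)}{\mu(X)},\qquad\frac{v(\nu_2)}{v(\nu_1)}\le\exp E\ln\frac{\mu(Z)}{\mu(X)}.$$

Since $\ln M_N(e^s,e^{s'})$ is convex in $(s,s')$, Jensen's inequality and (5) give (1).

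Given $a\in(0,1)$, let $r=F^{-1}(a)$ with $F$ as in (2). The path $\{j:w(r+j)>0\}$ with weights $w(r+j)/W(r)$ satisfies (5). Its subset $A=\{j\le0\}$ has $\mu(A_t)=F(r+t)$ for all $t\ge0$. This path is finite if $N<\infty$. If $N=\infty$, its finite truncations approach equality. This completes (i).

For (iii), let $A$ have the largest measure among the sets attaining $h$. Connectedness gives $h>0$. For $T\subset A_1\setminus A$, the set $S=A\setminus T_1$ satisfies $S_1\subset A_1\setminus T$. Therefore

$$e^h\mu(A)-\mu(T)\ge\mu(S_1)\ge e^h\big(\mu(A)-\mu(T_1\cap A)\big),$$

that is, $\mu(T_1\cap A)\ge e^{-h}\mu(T)$. Take $u=d(\cdot,A)$. By $(*)$, $\rho_-\ge e^{-h}$ on level 1.

Every maximal ascending path starts in $A$. By (10), the first ratio of its weights is at most $e^h$. By (5) and $\kappa\ge0$, so are all later ratios. Summing over paths gives $\mu(u=j+1)\le e^h\mu(u=j)$ for $j\ge1$. Since $\mu(u=1)=(e^h-1)\mu(A)$, we obtain

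$$\mu(A_t)\le e^{ht}\mu(A),\qquad t\ge0.$$

If $\mu(A_1)\le\frac12$, the case $t=2$ would make $A_1$ a larger minimizer. So $\mu(A)>e^{-h}/2$.

Suppose $h\le\ln2$, and let $t=\lfloor h^{-1}\ln\frac32\rfloor$. Then each of the events $\{u=0\}$ and $\{u\ge t+1\}$ has measure at least $\frac14$. Thus

$$\sigma\ge\frac{t+1}{\sqrt8}\ge\frac{\ln(3/2)}{\sqrt8\,h}\ge\frac1{7h}.$$

For the last inequality of (iii), let $f$ be Lipschitz and $t\ge0$ an integer. The $t$-neighbourhood of $\{f>\operatorname{Med}f+t\}$ has measure at most $\frac12$, so this set has measure at most $\frac12e^{-ht}$. The lower tail is bounded in the same way. Hence $|f-\operatorname{Med}f|$ is stochastically dominated by 1 plus an exponential variable of rate $h$, and its $L^2$ norm is at most $1+\sqrt2/h$.

♦

*Proof of Theorem 0.2.* Both parts use one choice of midpoint, a two-step form of the Schrödinger bridges in Samson (2022). In part (i), take $\mu$ uniform and $L=1$ on edges for this construction. Given $\nu_0,\nu_2$ two apart, choose the law $P$ of a path $(Y,X,Z)$ joining them to minimize

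$$E\ln\frac{P(Y,X,Z)}{\mu(Y)L(Y,X)L(X,Z)}.$$

The minimizer has two properties. First, $Y$ and $Z$ are independent given $X$. Otherwise, making them so would preserve the laws of $(Y,X)$ and $(X,Z)$ and strictly increase the entropy. Second, $X$ has conditional law $\ell(\cdot|Y,Z)$ given $(Y,Z)$, since this is the unique minimizer for a fixed law of $(Y,Z)$. Let $\nu_1$ be the law of $X$.

We prove (ii) first. Let $\beta_y$ be the law of $X$ given $Y=y$, and put

$$E_1=E\ln\frac{\beta_Y(X)}{L(Y,X)},\qquad E_2=E\ln\frac{P(Z|X)}{L(X,Z)}.$$

The two properties give $\beta_Y(X)P(Z|X)=P(Z|Y)\ell(X|Y,Z)$. So $E_1+E_2=E\ln\big(P(Z|Y)/L^2(Y,Z)\big)$. Subtracting this from $2E_1$,

$$E_1-E_2=E\ln\Bigg[\frac{L^2(Y,Z)}{P(Z|Y)}\prod_x\Big(\frac{\beta_Y(x)}{L(Y,x)}\Big)^{2\ell(x|Y,Z)}\Bigg]\le-\frac\kappa2,$$

by Jensen's inequality given $Y$ and (6).

Write $D_i=-\ln v(\nu_i)$. Let $D_{01}$ and $D_{12}$ be the relative entropies of $(Y,X)$ and $(X,Z)$ with respect to the symmetric measure $\mu(x)L(x,y)$. The last inequality, and the same inequality for the reversed path, read

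$$(D_{01}-D_0)-(D_{12}-D_1)\le-\frac\kappa2,\qquad(D_{12}-D_2)-(D_{01}-D_1)\le-\frac\kappa2.$$

Their sum is $2D_1\le D_0+D_2-\kappa$, which is (1) for $N=\infty$.

For (i), let $H$ denote Shannon entropy. We need an inequality of Chao and Yu (2024a), which we prove by their mixture argument (Chao & Yu, 2024b). If $(I,I',Q)$ and $(I',I,Q)$ have the same law and $I\ne I'$ almost surely, then

$$e^{H(I|Q)}\ge1+e^{H(I'|I,Q)}.\tag{12}$$

To see this, toss an independent coin, and let $I''=I$ with probability $s$ and $I''=I'$ otherwise. Then $(I'',Q)$ has the law of $(I,Q)$, and $(I,I'')$ determines the coin. So

$$H(I|Q)\ge H(I''|I,Q)=-s\ln s-(1-s)\ln(1-s)+(1-s)H(I'|I,Q).$$

Maximizing over $s$ gives (12).

Let the step from $Y$ to $X$ remove the item $I_1$ and add $J_1$. Let the step from $X$ to $Z$ remove $I_2$ and add $J_2$. These four items are distinct, and $X$ is uniform on the four common neighbours of $Y$ and $Z$. Hence the law of $(Y,I_1,I_2,J_1,J_2)$ is unchanged by interchanging $I_1$ with $I_2$, and also by interchanging $J_1$ with $J_2$. Define

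$$R_+=e^{H(I_2|X)},\qquad S_+=e^{H(J_2|X,I_2)},$$

and define $R_-,S_-$ in the same way from the step from $X$ to $Y$. All four numbers are at least 1, and $H(Y|X)=\ln(R_-S_-)$.

Given $X=x$, no item can be removed both in a possible step to $Y$ and in a possible step to $Z$. If one could, the supports of $\nu_0$ and $\nu_2$ would be at distance at most 1. The same holds for added items. The exponential of a conditional entropy is at most the expected size of the conditional support, so

$$R_-+R_+\le n_1,\qquad S_-+S_+\le n_2.\tag{13}$$

Conditional independence gives $H(I_2|Y,I_1,J_1)=\ln R_+$ and $H(J_2|Y,I_1,I_2,J_1)=\ln S_+$. Two applications of (12) now give

$$H(X|Y)\ge H(I_1|Y,J_1)+H(J_1|Y,I_1,I_2)\ge\ln(R_++1)+\ln(S_++1).$$

Since $H(Y)-H(X)=H(Y|X)-H(X|Y)$, this and the same argument for the reversed path show that

$$\frac{v(\nu_0)}{v(\nu_1)}\le\frac{R_-}{R_++1}\cdot\frac{S_-}{S_++1},\qquad\frac{v(\nu_2)}{v(\nu_1)}\le\frac{R_+}{R_-+1}\cdot\frac{S_+}{S_-+1}.\tag{14}$$

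The right sides have the form of the hypergeometric ratios $1/q(k-1)$ and $q(k)$.

We next show that, for $R,R'\ge1$ and $\tau=1/(R+R'+1)$,

$$M_{1/\tau}\Big(\frac R{R'+1},\frac{R'}{R+1}\Big)\le e^{-2\tau}.\tag{15}$$

Write the two arguments as $e^{-2\delta-2c}$ and $e^{-2\delta+2c}$. The logarithm of the left side is

$$-2\delta+\tau^{-1}\ln\cosh(2\tau c)\le-2\delta+2\tau c^2.$$

So it suffices to prove $\tau(1+c^2)\le\delta$. Since $e^{4\delta}=(1+1/R)(1+1/R')\in(1,4]$, we have $\delta>0$ and $s:=\sinh^2\delta\le1$. Direct substitution gives

$$2\tau=\tanh(c+\delta)-\tanh(c-\delta)=\frac{\sinh2\delta}{1+s+\sinh^2c}.$$

Comparison of power series gives $\sinh(2\delta)/(2\delta)\le(2+\cosh2\delta)/3=1+2s/3$ and $\sinh^2c\ge c^2+c^4/3$. Also $2sc^2\le s^2+c^4\le s+c^4$. Therefore

$$\frac{\sinh2\delta}{2\delta}(1+c^2)\le1+s+c^2+\frac{c^4}3\le1+s+\sinh^2c,$$

which proves (15).

By (13) and the monotonicity of $M_N$, inequality (15) holds for $R_\pm$ with $1/\tau$ replaced by $n_1+1$, and for $S_\pm$ with $1/\tau$ replaced by $n_2+1$. Hölder's inequality gives $M_{N+N'}(aa',bb')\le M_N(a,b)M_{N'}(a',b')$. Applying it to (14), we obtain

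$$M_{n+2}\big(v(\nu_0),v(\nu_2)\big)\le e^{-2\alpha}v(\nu_1),$$

which is $C(4\alpha,n+2)$.

In particular, $2H(X)\ge H(Y)+H(Z)+4\alpha$. For this path, the probability that an item lies in $X$ is the average of the probabilities that it lies in $Y$ and in $Z$. So if $\mu(x)\propto\prod_{i\in x}\lambda_i$, then $2E\ln\mu(X)=E\ln\mu(Y)+E\ln\mu(Z)$. Adding this identity to the entropy inequality gives $C(4\alpha,\infty)$ for $\mu$.

♦

**References**

Ahlswede, R., & Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, *43*, 183–185.

Bakry, D., & Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, *123*, 259–281.

Bavard, C., & Pansu, P. (1986). Sur le volume minimal de $\mathbb R^2$. *Annales Scientifiques de l'École Normale Supérieure*, *19*, 479–490.

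Cannon, A., Ettinger, M., Hush, D., & Scovel, C. (2002). Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research*, *2*, 335–358.

Cavalletti, F., & Mondino, A. (2017). Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds. *Inventiones Mathematicae*, *208*, 803–849.

Chao, T.-W., & Yu, H.-H. H. (2024a). Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, *169*, 480–506.

Chao, T.-W., & Yu, H.-H. H. (2024b). When entropy meets Turán: New proofs and a hypergraph Turán theorem. Preprint.

Chen, Z., Chen, Z., & Zhang, X. (2026). Discrete isoperimetric inequalities via curvature. arXiv:2609.24687.

Christofides, D., Ellis, D., & Keevash, P. (2013). An approximate isoperimetric inequality for $r$-sets. *Electronic Journal of Combinatorics*, *20*(4), P15.

El-Yaniv, R., & Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, *35*, 193–234.

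Erbar, M., & Fathi, M. (2018). Poincaré, modified logarithmic Sobolev and isoperimetric inequalities for Markov chains with non-negative Ricci curvature. *Journal of Functional Analysis*, *274*, 3056–3089.

Erbar, M., Kuwada, K., & Sturm, K.-T. (2015). On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces. *Inventiones Mathematicae*, *201*, 993–1071.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, *5*, 186–196.

Gromov, M. (1980). *Paul Lévy's isoperimetric inequality.* IHÉS preprint.

Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, *1*, 385–393.

Hush, D., & Scovel, C. (2003). *Concentration of the hypergeometric distribution* (Technical Report LA-UR-03-1353). Los Alamos National Laboratory.

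Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society*, *249*(1180).

Klartag, B., Kozma, G., Ralli, P., & Tetali, P. (2016). Discrete curvature and abelian groups. *Canadian Journal of Mathematics*, *68*, 655–674.

Lott, J., & Villani, C. (2009). Ricci curvature for metric-measure spaces via optimal transport. *Annals of Mathematics*, *169*, 903–991.

Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Inventiones Mathematicae*, *177*, 1–43.

Ollivier, Y., & Villani, C. (2012). A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM Journal on Discrete Mathematics*, *26*, 983–996.

Petridis, G. (2012). New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, *32*, 721–733.

Rapaport, M., & Samson, P.-M. (2023). Criteria for entropic curvature on graph spaces. Preprint.

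Samson, P.-M. (2022). Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probability Theory and Related Fields*, *184*, 859–937.

Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics*, *2*(1), 39–48.

Sturm, K.-T. (2006). On the geometry of metric measure spaces. I. *Acta Mathematica*, *196*, 65–131.

Vapnik, V. N. (1998). *Statistical learning theory.* New York: Wiley.
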